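# Bellman Residual Minimization for Optimal Control: Minimax Rates from Two Samples per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal value function $V^*$ of a discounted Markov decision process from $n$ sampled states and a fixed number $k$ of simulated transitions per action. The only representation assumption is that $V^*$ is close to a given class of state-value functions. Double sampling does not give an unbiased estimate of the optimal Bellman residual, because the maximum over actions lies outside the expectation. We show that two transitions per action nevertheless suffice, and we determine the minimax rate. If the class has log-cardinality $d$ and at most $m$ actions are nearly optimal at any state, the rate under concentrability is $(d/n)^{1/(4m-2)}$ for every fixed $k\ge2$. It is attained without knowing $m$, and it is the parametric rate when there is an action gap. With one transition per action and $m\ge2$, no polynomial rate is possible. Under a stronger and a weaker standard coverage condition, the optimal exponents are $1/(2m)$ and $1/(4m)$. For the entropy-regularized equation, no fixed $k$ suffices even for consistency.

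**Keywords:** Markov decision processes, Bellman residual minimization, double sampling, minimax rates, moment matching

## 1. Introduction

Bellman residual minimization (BRM) evaluates a policy without ever computing an accurate backup. Two independent successors of a state give an unbiased estimate of the squared residual (Baird, 1995), and the noise averages out across states. Maillard, Munos, Lazaric and Ghavamzadeh (2010) gave a finite-sample analysis of this method for linear spaces of state-value functions, and used it inside policy iteration. They also observed that one dataset can serve all the evaluation steps: $n$ states, with two successors for every action.

Their improvement step, however, is not computed from this dataset. It takes the exact greedy policy, which requires accurate expectations at every sampled state. We ask whether the dataset alone determines the optimal value function, and at what rate.

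**Motivation.** The equation $V^*=\max_a\mathcal T_aV^*$ involves a maximum of expectations, which has no unbiased estimator from a fixed number of samples. Previous work avoids this difficulty in one of two ways.

The first is to model action values. Double sampling then applies, and gives an error of order $n^{-1/4}$ (Duan et al., 2021). With a number of transitions per state that grows with the accuracy, the parametric rate in the total number of calls is attainable (Xi and Xie, 2026). But a class containing $Q^*$ is a much stronger input than one containing $V^*$, since it must describe the effect of every bad action.

The second is to keep state values and make the backups accurate. This is done in fitted value iteration (Munos and Szepesvári, 2008), in TensorPlan (Weisz et al., 2021), and in recursive value function search (Mhammedi et al., 2024). In each of these, the number of transitions per state diverges as the target error goes to zero. We know of no earlier consistency result for a fixed number of transitions under realizability of $V^*$ alone.

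**Contribution.** Suppose that $V^*$ belongs to a class of $2^d$ functions, and that at most $m$ actions are nearly optimal at any state. One may always take $m=|\mathcal A|$. We prove that the minimax $L_2$ error is as follows.

| Coverage | $k=1$ | any fixed $k\ge2$ |
|---|---|---|
| Bounded transition densities | $(d/n)^{1/(2m)}$ | $(d/n)^{1/(2m)}$ |
| Concentrability from the sampling distribution | no polynomial rate if $m\ge2$ | $(d/n)^{1/(4m-2)}$ |
| Concentrability from an initial distribution | does not tend to $0$ | $(d/n)^{1/(4m)}$ |

The bounds match up to factors independent of $n$ and $d$, except that the upper bound in the first row has $d+\log n$ in place of $d$. They extend to linear spaces of dimension $d$ at the cost of a logarithm, with no condition on the Gram matrix. The dataset of Maillard et al. is therefore the smallest one that attains the rates of the last column. One transition per action is too few, no action can be left out, and further transitions do not improve the exponent.

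The closest earlier idea is due to Weisz et al. (2021). They multiply the residuals of all actions to express that one of them vanishes, and they choose optimistically among the solutions. We use the same product. Our new ingredients are an inequality bounding overestimation by the mean square of this product, a localized estimator that attains the optimal exponent, and the matching lower bounds. Other borrowed tools are credited where they appear.

Section 2 fixes the notation. Section 3 contains the estimators and their analysis, and Section 4 the lower bounds. Two moment-matching lemmas are proved in the appendices.

## 2. Preliminaries

We consider an MDP $\langle\mathcal X,\mathcal A,r,P,\gamma\rangle$ with $A=|\mathcal A|<\infty$, $\gamma\in(0,1)$ and $0\le r\le1-\gamma$, so that values lie in $[0,1]$. Policies are deterministic and stationary. We write $\mu(f)=\int f\,d\mu$, $\|f\|_\mu^2=\mu(f^2)$ and $f_+=\max(f,0)$. The letter $c$ denotes positive universal constants.

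**Residuals and gaps.** Let $P_af(x)=\int f(y)P(dy|x,a)$ and $\mathcal T_af=r(\cdot,a)+\gamma P_af$. The residual of $f$ for action $a$ is $g_a^f=f-\mathcal T_af$. The residuals $g_a^*$ of $V^*$ are the action gaps, and $\min_ag_a^*=0$ everywhere.

**Assumption 1** *For some $m\in\{1,\dots,A\}$ and $\kappa\in(0,1]$, at every state at most $m$ actions have $g_a^*(x)<\kappa$.*

We set $\beta=\kappa^{A-m}$. Every MDP satisfies the assumption with $m=A$ and $\beta=1$. The case $m=1$ is a uniform action gap.

**Data.** The dataset contains states $X_1,\dots,X_n$ drawn i.i.d. from $\mu$. For every $i$ and $a$, it contains the reward $r(X_i,a)$ and $k$ successors $Y_{i,a,1},\dots,Y_{i,a,k}\sim P(\cdot|X_i,a)$. All successors are independent given the states. The error is measured under a distribution $\rho$. Both $\mu$ and $\rho$ are known.

**Coverage.** For $C\ge1$, we consider three concentrability conditions of increasing strength (see Munos, 2003; Munos and Szepesvári, 2008).

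- $(\mathrm C_\rho)$: for every policy $\pi$, $(1-\gamma)\sum_{j\ge0}\gamma^j\rho(P^\pi)^j\le C\mu$.
- $(\mathrm C_\mu)$: condition $(\mathrm C_\rho)$ holds with $\rho=\mu$, and $\mu P^\pi\le C\mu$ for every $\pi$.
- $(\mathrm C_\infty)$: $\rho=\mu$, and $P(\cdot|x,a)\le C\mu$ for all $x,a$.

By Jensen's inequality, $(\mathrm C_\mu)$ bounds the coefficients $C^\pi(\mu)$ and $\|P^\pi\|_\mu$ of Maillard et al. (2010) by $\sqrt C$.

**Approximation space.** We are given a finite class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$, and a number $\eta\in[0,1]$ such that $\|f^\circ-V^*\|_\infty\le\eta$ for some $f^\circ\in\mathcal F$. Linear spaces are treated in Corollary 4.

## 3. Bellman Residual Minimization for the Optimal Value Function

### 3.1 The Empirical Product Residual Solution

Define the **product residual** and its mean square by
$$\Pi_f=\prod_{a\in\mathcal A}g_a^f,\qquad \mathcal B(f)=\|\Pi_f\|_\mu^2 .$$
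All factors lie in $[-1,1]$. For $f^\circ$, the factor of an optimal action is at most $2\eta$ in absolute value, so
$$|\Pi_{f^\circ}|\le2\eta,\qquad \mathcal B(f^\circ)\le4\eta^2. \tag{1}$$
When $k\ge2$, let
$$\ell_i(f)=\prod_{a\in\mathcal A}\prod_{l=1}^2\big[f(X_i)-r(X_i,a)-\gamma f(Y_{i,a,l})\big],\qquad \mathcal B_n(f)=\frac1n\sum_{i=1}^n\ell_i(f).$$
Conditional independence gives $\mathbb E\,\mathcal B_n(f)=\mathcal B(f)$. For $A=1$, this is the usual double-sampling loss.

Minimizing $\mathcal B_n$ is not enough, because $\mathcal B(V^\pi)=0$ for every policy $\pi$. We need the largest solution. We find it with a tournament in the style of Le Cam and Birgé (see Birgé, 2006). Fix $\delta\in(0,1)$ and set
$$t=\frac{\log(4|\mathcal F|/\delta)}n,\qquad s_n(f,h)^2=\frac1n\sum_{i=1}^n\big(\ell_i(f)-\ell_i(h)\big)^2 .$$

1. In each pair of distinct functions $\{f,h\}\subset\mathcal F$, call $f$ the *upper* function if $\|(f-h)_+\|_\rho\ge\|(h-f)_+\|_\rho$. Break ties arbitrarily.
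2. The upper function $f$ beats $h$ if $\mathcal B_n(f)-\mathcal B_n(h)\le2s_n(f,h)\sqrt t+7t+4\eta^2$. Otherwise $h$ beats $f$.
3. Return a minimizer $\hat f$ of $R(f)=\max\{\|f-h\|_\rho:h\text{ beats }f\}$, where $\max\emptyset=0$.

The estimator does not use $m$, $\kappa$ or $C$.

### 3.2 Finite-Sample Analysis

The product residual cannot detect underestimation. The first lemma shows that it does control overestimation. Write
$$\Lambda=\frac{(C/\beta^2)^{1/(2m)}}{1-\gamma}\ge1 .$$

**Lemma 1** *Let Assumption 1 hold. For $f\in\mathcal F$, set $\Delta=f-V^*$ and $\zeta=(\Delta-\gamma\max_aP_a\Delta)_+$. Then $\Pi_f\ge\beta\zeta^m$ wherever $\zeta>0$. Under $(\mathrm C_\rho)$,*
$$\|\Delta_+\|_\rho\le\Lambda\,\mathcal B(f)^{1/(2m)} .$$

**Proof** Where $\zeta>0$, every action satisfies $g_a^f=g_a^*+\Delta-\gamma P_a\Delta\ge g_a^*+\zeta$. Thus all factors of $\Pi_f$ are at least $\zeta$, and $A-m$ of them are at least $\kappa$. This proves the first claim.

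Let $\pi$ attain $\max_aP_a\Delta$, so that $\Delta\le\zeta+\gamma P^\pi\Delta$. Iterating gives $\Delta_+\le K\zeta/(1-\gamma)$, where $K=(1-\gamma)\sum_j\gamma^j(P^\pi)^j$ is a Markov kernel. By Jensen's inequality,
$$\|K\zeta\|_\rho^{2m}\le(\rho K)(\zeta^{2m})\le C\mu(\zeta^{2m})\le C\mathcal B(f)/\beta^2 .\qquad\blacksquare$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_n$ are i.i.d. and $|Z_i|\le b$, then with probability at least $1-2e^{-nt}$,
$$\Big|\frac1n\sum_iZ_i-\mathbb EZ_1\Big|\le\sqrt{2t\,\mathbb EZ_1^2}+\frac{bt}3 . \tag{2}$$

**Lemma 2** *Let $s(f)^2=\mathbb E(\ell_1(f)-\ell_1(f^\circ))^2$. With probability at least $1-\delta$, every $f$ that beats $f^\circ$ is the upper function of the pair and satisfies*
$$\mathcal B(f)\le4s(f)\sqrt t+30t+8\eta^2 .$$

**Proof** For each $f$, apply (2) to $Z_i=\ell_i(f)-\ell_i(f^\circ)\in[-2,2]$ and to $Z_i^2$. All these inequalities hold together with probability at least $1-\delta$.

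Write $s=s(f)$ and $s_n=s_n(f,f^\circ)$. Since $\mathbb EZ_1^4\le4s^2$, we have $|s_n^2-s^2|\le2s\sqrt{2t}+4t/3$. Completing the square gives $|s_n-s|\le4\sqrt t$. Therefore
$$\big|\mathcal B_n(f)-\mathcal B_n(f^\circ)-\mathcal B(f)+\mathcal B(f^\circ)\big|\le s\sqrt{2t}+\tfrac23t\le2s_n\sqrt t+7t\le2s\sqrt t+15t .$$
By (1), $\mathcal B(f^\circ)-\mathcal B(f)\le4\eta^2$. Hence $f^\circ$ wins whenever it is the upper function. If $f$ is the upper function and wins, then $\mathcal B(f)\le\mathcal B(f^\circ)+2(2s\sqrt t+15t)+4\eta^2$. ∎

We can now state the main upper bound.

**Theorem 3** *Let $k\ge2$ and let Assumption 1 hold. With probability at least $1-\delta$,*
$$\|\hat f-V^*\|_\rho\le c\Lambda\big[t^{1/(4m)}+\eta^{1/m}\big]\qquad\text{under }(\mathrm C_\rho),$$
$$\|\hat f-V^*\|_\mu\le c\Lambda\big[(\Lambda^2A^2Ct)^{1/(4m-2)}+\eta^{1/m}\big]\qquad\text{under }(\mathrm C_\mu).$$

**Proof** We may assume $t\le1$, since the error is at most 1. If $\hat f\ne f^\circ$, one of the two beats the other, so
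$$\|\hat f-f^\circ\|_\rho\le\max\{R(\hat f),R(f^\circ)\}=R(f^\circ).$$
It therefore suffices to bound $y=\|f-f^\circ\|_\rho$ for each $f$ that beats $f^\circ$. On the event of Lemma 2, such an $f$ is the upper function, so $y\le\sqrt2\|(f-f^\circ)_+\|_\rho$. Lemmas 1 and 2 then give
$$y\le\sqrt2\Lambda\big(4s(f)\sqrt t\big)^{1/(2m)}+\sqrt2\Big[\eta+\Lambda(30t+8\eta^2)^{1/(2m)}\Big]. \tag{3}$$
The first bound follows from $s(f)\le2$.

Now assume $(\mathrm C_\mu)$. Replacing $f$ by $f^\circ$ changes each of the $2A$ factors of $\ell_1(f)$ by at most $(1+\sqrt C)y$ in $L_2$. All factors lie in $[-1,1]$, so $s(f)\le4A\sqrt C\,y$. If the first term in (3) is the larger one, then
$$y^{2m-1}\le(2\sqrt2\Lambda)^{2m}\,16A\sqrt{Ct},$$
and hence $y\le128\Lambda(\Lambda^2A^2Ct)^{1/(4m-2)}$. Otherwise $y\le c\Lambda(t^{1/(2m)}+\eta^{1/m})$, and $t^{1/(2m)}\le t^{1/(4m-2)}$. ∎

**Corollary 4** *Let $\mathcal G$ be a $d$-dimensional linear space of bounded functions, and suppose that it contains a function within sup-distance $\eta$ of $V^*$. The bounds of Theorem 3 are attainable with $t=(d\log(5n)+\log(4/\delta))/n$.*

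**Proof** The sup-norm ball of radius 2 in $\mathcal G$ has a $(1/n)$-net of size at most $(5n)^d$. Let $\mathcal F$ be this net, truncated to $[0,1]$. Apply Theorem 3 with $\min(1,\eta+1/n)$ in place of $\eta$. The extra term $n^{-1/m}$ is dominated by the term in $t$. ∎

**Remark 1** For $m=1$, the squared error under $(\mathrm C_\mu)$ is $O(\eta^2+d\log n/n)$, for any fixed number of actions. Maillard et al. (2010, Section 5) asked whether Bellman residual methods can reach such a rate for a single policy. Our estimator differs from their empirical minimizer, and we do not claim the particular inequality proposed in their Remark 1.

**Remark 2** Let $\hat\pi$ be greedy with respect to $\hat f$, and let $\pi^*$ be optimal. The standard inequality $V^*-V^{\hat\pi}\le\gamma(I-\gamma P^{\hat\pi})^{-1}(P^{\hat\pi}-P^{\pi^*})(\hat f-V^*)$ gives, under $(\mathrm C_\mu)$,
$$\|V^*-V^{\hat\pi}\|_\mu\le\frac{2\gamma C}{1-\gamma}\|\hat f-V^*\|_\mu .$$
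As with any state-value method, executing $\hat\pi$ needs a lookahead at the states actually visited.

### 3.3 One Transition per Action under Bounded Densities

Under $(\mathrm C_\infty)$, the states where the product must be positive can be located from the candidates themselves, so there is no need to square it. Building test functions from pairs of candidates under this kind of coverage is an idea of Xie and Jiang (2021).

In this subsection, let $t=\log(2(n+1)|\mathcal F|^2/\delta)/n$. We *accept* $f\in\mathcal F$ if
$$\frac1n\sum_{i=1}^nw(X_i)\prod_a\big[f(X_i)-r(X_i,a)-\gamma f(Y_{i,a,1})\big]\le(\sqrt{2t}+2\eta)\|w\|_\mu+t$$
for every weight $w=(f-h-j/n)_+$ with $h\in\mathcal F$ and $j\in\{0,\dots,n\}$. Let $\tilde f$ be an accepted function minimizing $\max_{h\text{ accepted}}\|(h-f)_+\|_\mu$. If none is accepted, $\tilde f$ is arbitrary.

**Theorem 5** *Let $k\ge1$. Under Assumption 1 and $(\mathrm C_\infty)$, with probability at least $1-\delta$,*
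$$\|\tilde f-V^*\|_\mu\le\frac{c\sqrt C}{(1-\gamma)\beta^{1/m}}\big[t^{1/(2m)}+\eta^{1/m}\big].$$

**Proof** Assume $t\le1$. By (2) and a union bound, with probability at least $1-\delta$ every test statistic is within $\sqrt{2t}\|w\|_\mu+t/3$ of its mean $\mu(w\Pi_f)$. Then $f^\circ$ is accepted, by (1). Moreover, every accepted $f$ satisfies, for all its weights,
$$\mu(w\Pi_f)\le(3\sqrt t+2\eta)\|w\|_\mu+2t. \tag{4}$$

Fix an accepted $f$, and put $\Delta=f-V^*$ and $M=\sup_{x,a}P_a\Delta_+(x)$. Let $\theta$ be the least multiple of $1/n$ with $\theta\ge\gamma M+\eta$. The function $w=(f-f^\circ-\theta)_+$ is either a tested weight or zero, so (4) applies to it.

Where $w>0$, we have $\zeta\ge\Delta-\gamma M\ge w$. Lemma 1 and Jensen's inequality give $\mu(w\Pi_f)\ge\beta\|w\|_\mu^{m+1}$. Treating the cases $\|w\|_\mu\ge\sqrt t$ and $\|w\|_\mu<\sqrt t$ separately, we deduce from (4) that
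$$\|w\|_\mu\le v:=\big((5\sqrt t+2\eta)/\beta\big)^{1/m}.$$
By the choice of $\theta$,
$$\Delta_+\le w+\gamma M+2\eta+1/n. \tag{5}$$
Under $(\mathrm C_\infty)$, $P_aw\le\sqrt C\,v$ everywhere. Applying $P_a$ to (5) yields $M\le v':=(\sqrt Cv+2\eta+1/n)/(1-\gamma)$. Taking norms in (5) then yields $\|\Delta_+\|_\mu\le v'$.

This holds for every accepted function. Hence the selection criterion is at most $v'+\eta$ at $f^\circ$, and therefore also at $\tilde f$. It follows that $\|(V^*-\tilde f)_+\|_\mu\le v'+2\eta$, while $\|(\tilde f-V^*)_+\|_\mu\le v'$. ∎

## 4. Minimax Lower Bounds

Fix $A,m,\kappa,\gamma,C,k,d$ and $n$. Call an accuracy $\epsilon$ *attainable* under a coverage condition if the following holds for all $\mathcal X,\mu,\rho$ and all $\mathcal F$ with $|\mathcal F|\le2^d$. Some estimator, not necessarily valued in $\mathcal F$, has $\rho$-error at most $\epsilon$ with probability at least $9/10$ in every MDP that satisfies $V^*\in\mathcal F$, Assumption 1 and the coverage condition. Let $\mathcal R_\infty\le\mathcal R_\mu\le\mathcal R_\rho$ be the infima of the attainable accuracies under the three conditions.

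### 4.1 Matching Moments of the Residuals

A function satisfies the optimality equation at a state with $m$ actions exactly when its vector of residuals lies in
$$S=\{u\in\mathbb R^m:\min_au_a=0\}.$$
We need distributions on $S$ and on translates of $S$ that share many moments. The next two lemmas provide them, and are proved in the appendices.

**Lemma 6** *For all integers $m,N\ge1$, there are distributions $\omega_0,\omega_1$ on $[-1,2N^2]^m$ such that:*

1. *$\min_au_a=-\sigma$ almost surely under $\omega_\sigma$;*
2. *$\omega_0(\{0\})\ge8^{-m}$;*
3. *they agree on every monomial that omits some variable and has degree at most $N$ in each of the others.*

Lemma 6 shifts all residuals by the same amount. If the shifts can have different signs, however rarely, about twice as many moments can be matched. Let $Z_N=\{\pm j/(N+1):1\le j\le N+1\}^m$.

**Lemma 7** *Let $m\ge2$ and $N\ge1$, and let $\nu$ be any distribution on $Z_N$ with full support. There are finitely supported distributions $\omega_0,\omega_1$ of a pair $(u,z)\in\mathbb R^m\times Z_N$ such that:*

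1. *under $\omega_\sigma$, $z$ has law $\nu$ and $u+\sigma z\in S$;*
2. *they agree on every monomial of degree at most $2m-2$ in $u$ and at most $N$ in $z$;*
3. *they agree on every monomial of degree $2m-1$ in $u$ that does not involve $z$.*

### 4.2 Optimality of the Rates

**Theorem 8** *Let $C\ge20$, $\kappa\le(1-\gamma)/2$ and $n\ge d$. There is $c'>0$, depending only on $m,k,\gamma$, such that:*

*(a) $\mathcal R_\infty\ge\dfrac{c\gamma}{m^2\sqrt k}\,(d/n)^{1/(2m)}$.*

*(b) $\mathcal R_\mu\ge c'(d/n)^{1/(4m-2)}$. If $k=1$ and $m\ge2$, then for every $p\ge1$ we have $\mathcal R_\mu\ge c_p(d/n)^{1/p}$, where $c_p>0$ depends only on $p,m,\gamma$.*

*(c) $\mathcal R_\rho\ge c'(d/n)^{1/(4m)}$. If $k=1$, then $\mathcal R_\rho\ge c'$.*

*These bounds hold even when the rewards are known and $\mathcal F$ lies in a linear space of dimension $d+1$.*

The proof combines moment matching (Lepski et al., 1999) with Assouad's method (Tsybakov, 2009). Hiding parameters in large blocks of states, and sampling unreachable states in part (c), follow Foster et al. (2022). The case $k=1$ of (c) is a version of their impossibility result.

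**Proof**

**Step 1: Reduce to $A=m$.** Each construction below has $m$ actions and two absorbing states, $\oplus$ of value 1 and $\ominus$ of value 0. Both have $\mu$-mass at least $1/4$. All other states have reward $(1-\gamma)/2$.

If $A>m$, replace $r$ by $(1-\gamma+r)/2$, which maps each value $V$ to $(1+V)/2$. Add $A-m$ actions of reward zero that lead to $\ominus$, except at $\oplus$, where they stay put. Their gaps are at least $(1-\gamma)/2$. They reveal nothing and preserve the coverage bounds below. The lower bounds are only halved.

**Step 2: Reduce to a Hellinger bound.** The non-absorbing states form $d$ copies of one gadget, and copy $i$ is governed by a bit $\sigma_i$. The class is $\mathcal F=\{f_\sigma:\sigma\in\{0,1\}^d\}$, with $f_\sigma$ affine in $\sigma$.

The states are partitioned into groups, each of which is a single state or a *block* of $L$ states. On each group, $\mu$ is uniform and $f_\sigma$ is constant. Each block state receives an independent hidden label, which determines its transitions. For every $\sigma$, this defines a prior on MDPs with $V^*=f_\sigma$. We let $L\to\infty$ with everything else fixed.

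The *record* of a sampled state lists its group and the groups of its successors. In our constructions, the probability that a block state occurs twice in the data tends to zero. The law of the data is invariant under permutations within blocks. So, given the records and the absence of repetition, the names of the states carry no information about $\sigma$. Distinct states have independent labels, so the joint law of the records converges to a product $Q_\sigma^{\otimes n}$.

Write $H^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$, which is at most $\chi^2=\sum(Q-Q')^2/Q$. Suppose that, whenever $\sigma$ and $\sigma'$ differ only in bit $i$,
$$H^2(Q_\sigma,Q_{\sigma'})\le\frac1{4n}, \tag{6}$$
and $|f_\sigma-f_{\sigma'}|=\varepsilon$ on a fixed subset of copy $i$ with $\rho$-mass at least $1/(6d)$. The two data laws are then within total variation $1/2+o(1)$.

Given an estimate, decode each bit by the nearer candidate on its subset. For uniform $\sigma$, the expected number of errors is at least $d/4-o(1)$. Thus there are at least $d/8$ errors with probability at least $1/7-o(1)$. Each error contributes at least $\varepsilon^2/(24d)$ to the squared loss. If the coverage condition holds with prior probability $1-o(1)$, the minimax accuracy is therefore at least $\varepsilon/14$.

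**Step 3: Define the block states.** A block state in copy $i$ has a scale $\varepsilon$, a label $(u,z)\in\mathbb R^m\times\mathbb R^m$, and candidate value $f_\sigma=1/2+\sigma_i\varepsilon$. Action $a$ leads to non-absorbing states with some total probability $s_a$. We will choose these transitions so that
$$\gamma\,\mathbb E\big[(f_\sigma(Y)-\tfrac12)\,\mathbb 1\{Y\ne\oplus,\ominus\}\big]=\sigma_i\varepsilon(1-z_a). \tag{7}$$
The action leads to $\oplus$ with probability $(1-s_a)/2-\varepsilon u_a/\gamma$, and to $\ominus$ with probability $(1-s_a)/2+\varepsilon u_a/\gamma$. Then
$$f_\sigma-\mathcal T_af_\sigma=\varepsilon(u_a+\sigma_iz_a).$$
So $f_\sigma$ satisfies the optimality equation at this state whenever $u+\sigma_iz\in S$.

**Step 4: Prove (a).** Each copy is one block of mass $1/(3d)$, and $\mu(\oplus)=\mu(\ominus)=1/3$. Take $s_a=0$ and $z=\mathbf 1$. Draw $u$ from the distribution $\omega_{\sigma_i}$ of Lemma 6, with $N=m$. Condition $(\mathrm C_\infty)$ holds with $C=3$.

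Encode the successors $\oplus,\ominus$ by signs $\xi_{a,l}=\pm1$. Their density with respect to uniform signs is
$$\mathbb E_{\omega_{\sigma_i}}\prod_{a,l}\big(1-2\varepsilon u_a\xi_{a,l}/\gamma\big).$$
Let $b=4m^2\varepsilon/\gamma$, and expand this density in the orthonormal products of signs. The coefficients of order less than $m$ do not depend on $\sigma_i$. Those of order $j$ are at most $b^j$ in absolute value. For $\sigma_i=0$, the density is at least $8^{-m}$. Since $\binom{km}j\le(ek)^j$ for $j\ge m$, Parseval's identity gives, when $ekb^2\le1/2$,
$$\chi^2\le8^m\cdot4\sum_{j\ge m}\binom{km}jb^{2j}\le8\,(8ekb^2)^m .$$
Choose $b$ so that $(8ekb^2)^m=d/(16n)$. Then $ekb^2\le1/8$, so all probabilities are valid. Multiplying $\chi^2$ by the block mass gives (6). Part (a) follows from $\varepsilon=\gamma b/(4m^2)$.

**Step 5: Prove (b).** For $m=1$, use (a). Now let $m\ge2$. By (7), a negative $z_a$ requires successors at which the candidates differ more than at the current state. These successors must be covered too, so we build a ladder of growing scales and shrinking masses.

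Let $p=4m-2$, or let $p\ge1$ be arbitrary if $k=1$. Put $\lambda=4/\gamma$ and $q=\lambda^{-p}/2$. Apply Lemma 7 with $N=2km$ and $\nu(\mathbf 1)\ge1-q$. Let $U\ge1$ bound all $|u_a|$ on the two supports. Copy $i$ has blocks $W_0,\dots,W_J$, with scales and masses
$$\varepsilon_j=\frac\gamma{8U}\lambda^{j-J},\qquad\mu(W_j)=\frac{q^j}{3d\sum_{l=0}^Jq^l}.$$
Again $\mu(\oplus)=\mu(\ominus)=1/3$. For $j<J$, the labels are drawn from $\omega_{\sigma_i}$, and action $a$ moves to a uniform state of $W_{j+1}$ with probability $s_a=(1-z_a)/4\le1/2$. This satisfies (7), because $\gamma\varepsilon_{j+1}=4\varepsilon_j$. In $W_J$, take $s_a=0$, $z=\mathbf 1$ and $u=-\sigma_i\mathbf 1$.

*Coverage.* The prior mean of $\max_as_a$ is at most $q/2$. With probability $1-o(1)$, its average over every block is at most $q$. On this event, a distribution dominated by $\mu$ on the blocks remains so after one step, whatever actions are taken. The absorbing states have mass $1/3$ each. Hence $\mu(P^\pi)^l\le3\mu$ for all $\pi$ and $l$, and $(\mathrm C_\mu)$ holds.

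*Information.* For $j<J$, the probability of a record given the label is a polynomial in $(\varepsilon_ju,z)$ of degree at most $km$. By Lemma 7, its means under $\omega_0$ and $\omega_1$ differ by $O(\varepsilon_j^{2m-1})$. When $z=-\mathbf 1$, each of the three destinations has probability at least $1/8$. So every record has probability at least $\nu(-\mathbf 1)8^{-km}$, and $\chi^2=O(\varepsilon_j^{4m-2})$ on $W_j$. If $k=1$, the polynomial has degree at most $m\le2m-2$, and $\chi^2=0$.

In both cases $\chi^2=O(\varepsilon_j^p)$ for $j<J$. On $W_J$ we use $H^2\le2$. Thus, with constants that depend only on $m,k,\gamma,p$, and with $c_2\ge1$,
$$H^2(Q_\sigma,Q_{\sigma'})\le\frac1{3d}\Big[c_1\sum_{j<J}q^j\lambda^{(j-J)p}+2q^J\Big]\le\frac{c_2\lambda^{-Jp}}d .$$
Let $J$ be the least integer for which the right side is at most $1/(4n)$. Then $\varepsilon_0\ge\frac{\gamma}{8U\lambda}\big(\frac d{4c_2n}\big)^{1/p}$. Since $\mu(W_0)\ge1/(6d)$, Step 2 gives (b).

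**Step 6: Prove (c).** For $m\ge2$, apply Lemma 7 with $N=2km$ and $\nu(\mathbf 1)\ge1/2$. For $m=1$, define $\omega_\sigma$ by taking $z$ uniform on $\{\pm1\}$ and $u=-\sigma z$. In both cases, $\omega_0$ and $\omega_1$ agree on all polynomials of total degree at most $2m-1$.

Copy $i$ has an entry state $x_i$, one block of scale $\varepsilon$, and two states $y_i^\pm$. The entry state and the block have $\mu$-mass $1/(4d)$ each, the states $y_i^\pm$ have mass zero, and $\mu(\oplus)=\mu(\ominus)=1/4$. Let $\rho$ be uniform on the entry states. From $y_i^\pm$, the process moves to $\oplus$ with probability $(1\pm\sigma_i)/2$, and otherwise to $\ominus$. Thus $f_\sigma(y_i^\pm)=(1\pm\gamma\sigma_i)/2$.

Each block state is of one of two kinds, with equal probability.

- An *active* state has a label drawn from $\omega_{\sigma_i}$. Action $a$ moves to $y_i^+$ with probability $s_a=2\varepsilon(1-z_a)/\gamma^2$.
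- A *neutral* state has $u=z=0$. Every action moves to $y_i^+$ with probability $1/4+2\varepsilon/\gamma^2$ and to $y_i^-$ with probability $1/4$.

Both kinds satisfy (7). From $x_i$, the process moves uniformly to the active states with $z=\mathbf 1$, or to the whole block if there are none. So $f_\sigma(x_i)=1/2+\gamma\sigma_i\varepsilon$. With probability $1-o(1)$, these states make up at least a fifth of each block. They lead only to $\oplus$ and $\ominus$. Hence $(\mathrm C_\rho)$ holds with $C=20$.

For $\varepsilon$ below a constant depending on $m,k,\gamma$, all probabilities are valid, and a neutral state gives each destination probability at least $1/8$. Every record of a block state then has probability at least $8^{-km}/2$.

For an active state, the probability of a record is a polynomial in $\varepsilon$, in which the coefficient of $\varepsilon^j$ has degree at most $j$ in $(u,z)$. The two record laws therefore differ by $O(\varepsilon^{2m})$, and $H^2(Q_\sigma,Q_{\sigma'})=O(\varepsilon^{4m}/d)$. So (6) holds with $\varepsilon$ of order $(d/n)^{1/(4m)}$. If $k=1$, only powers $j\le m\le2m-1$ occur. The record laws are then equal, and $\varepsilon$ can be a constant. Step 2, applied to the entry states, gives (c). ∎

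**Remark 3** In the MDPs of part (a), $\max_a\mathcal T_af=V^*$ for every $f\in\mathcal F$. The class is thus Bellman complete, and every greedy policy is optimal. Given the exact greedy policy, BRM estimates $V^*$ at rate $n^{-1/4}$ or better (Maillard et al., 2010, Theorem 7). For $m\ge3$, no method that uses only the dataset can do so. The exact improvement step therefore supplies information that the data do not contain.

**Remark 4** No action can be left out. Take $A=m$, and repeat Step 4 with $N=k$ and $\varepsilon=\gamma/(4k^2)$. If the transitions of some action are omitted at each state, part 3 of Lemma 6 makes the record laws equal. The error is then at least $c\gamma/k^2$ for every $n$.

### 4.3 The Entropy-Regularized Equation

One might expect that smoothing the maximum helps. With a fixed number of transitions, it has the opposite effect. For $\tau>0$, let $V^*_\tau$ be the solution of
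$$V=\tau\log\Big(\frac1A\sum_ae^{\mathcal T_aV/\tau}\Big).$$

**Proposition 9** *Let $A\ge2$, $k\ge1$ and $\tau>0$. Consider MDPs satisfying $(\mathrm C_\infty)$ with $C=3$, and classes of two functions that contain $V^*_\tau$. The minimax error for estimating $V^*_\tau$ is bounded below by a positive constant independent of $n$.*

**Proof** Let $\Sigma=\{v\in\mathbb R^A:\sum_ae^{v_a/\tau}=A\}$. We first show that no nonzero polynomial $p$ vanishes on a nonempty open piece of $\Sigma$.

The set $\Sigma$ is the graph of an analytic function of $(v_2,\dots,v_A)$ on a convex domain, so such a $p$ would vanish on all of $\Sigma$. The function $v_1-\tau\log A$ never vanishes on $\Sigma$, so we may assume that it does not divide $p$. Take $w$ with positive coordinates, and let $(v_2,\dots,v_A)=-tw$ with $t\to\infty$. On $\Sigma$, the difference $v_1-\tau\log A$ is then exponentially small. The polynomial $t\mapsto p(\tau\log A,-tw)$ thus tends to zero, and so is identically zero. As $w$ is arbitrary, $v_1-\tau\log A$ divides $p$, a contradiction.

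Let $\Phi(v)$ list the nonconstant monomials of degree at most $k$ in each variable. By the above, there are points $v^j\in\Sigma\cap(-\gamma/4,\gamma/4)^A$ whose images $\Phi(v^j)$ are the vertices of a full-dimensional simplex. For small $\varepsilon\in(0,\gamma/4)$, its barycenter also lies in the convex hull of the points $\Phi(v^j+\varepsilon\mathbf 1)$. This gives distributions on $\Sigma$ and on $\Sigma+\varepsilon\mathbf 1$ under which $\Phi$ has the same mean.

Use them as label distributions in the state space of Step 4, with $d=1$. Action $a$ leads to $\oplus$ with probability $1/2+v_a/\gamma$, and otherwise to $\ominus$. On the block, $V^*_\tau$ equals $1/2$ in the first case and $1/2+\varepsilon$ in the second. The record laws are equal, so Step 2 applies. ∎

## 5. Conclusion and comparison with fitted value iteration

Double sampling extends from policy evaluation to the optimality equation, with state-value functions and without Bellman completeness. The extension works because the solution set of $\min_ag_a=0$ lies in the zero set of a polynomial. The multiplicity of that zero, which is the number of tied actions, determines the minimax exponent.

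Fitted value iteration has an exponent that does not depend on the number of actions, but it uses on the order of $\epsilon^{-2}$ transitions per state and action to reach accuracy $\epsilon$. Theorem 8(a), which is explicit in $k$, explains this expense. For small $\epsilon$, it forces $n\ge d\,\big(c\gamma^2/(m^4k\epsilon^2)\big)^m$, even for Bellman complete classes. So if $k$ grows like $\epsilon^{-\alpha}$ with $\alpha<2$, the exponent of $1/\epsilon$ must grow linearly in $m$.

Several questions remain open. Our estimators search over pairs of candidates and are not computationally efficient. We have not matched the dependence on $C$, $\gamma$ and $\kappa$, nor shown that the approximation term $\eta^{1/m}$ is necessary.

## Appendix A. Proof of Lemma 6

The construction adapts a device from lower bounds on threshold degree (Sherstov, 2014).

**Step 1: Match moments in one dimension.** Let $\|\cdot\|$ be the sup-norm on $[0,2N^2]$. For polynomials of degree at most $N$, Markov's inequality on this interval reads $\|p'\|\le\|p\|$. Taylor's formula then gives $|p(-1)-p(0)|\le(e-1)\|p\|$.

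By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[0,2N^2]$, of total variation at most $e-1$, such that $p(-1)-p(0)=\xi(p)$ for all these $p$. Taking $p=1$ shows that its positive and negative parts $\xi_\pm$ have the same mass, which is at most $(e-1)/2<7/8$.

Complete $\xi_+$ and $\xi_-$ to probability measures $\nu_0$ and $\nu_1$ by adding mass at 0. Then $\nu_0(\{0\})\ge1/8$, and
$$p(0)+\nu_0(p)=p(-1)+\nu_1(p)\qquad\text{whenever }\deg p\le N. \tag{8}$$

**Step 2: Impose the minimum.** Draw $I\subset\{1,\dots,m\}$ uniformly among the subsets of odd size. Set $u_a=-\sigma$ for $a\in I$, and draw the other coordinates independently from $\nu_\sigma$. Let $\omega_\sigma$ be the law of $u$.

Part 1 holds because $I$ is nonempty. Part 2 holds because $\nu_0(\{0\})\ge1/8$. Any $m-1$ of the events $\{a\in I\}$ are independent and have probability $1/2$. The corresponding coordinates are therefore independent, each being an equal mixture of the point $-\sigma$ and of $\nu_\sigma$. Part 3 follows from (8). ∎

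## Appendix B. Proof of Lemma 7

**Step 1: Separate by a polynomial.** Let $\Phi(u,z)$ list those monomials in parts 2 and 3 that involve $u$. The remaining ones agree automatically, because $z$ has law $\nu$ under both distributions. Let $K_\sigma$ be the set of means of $\Phi$ under finitely supported distributions satisfying part 1. The sets $K_0$ and $K_1$ are nonempty and convex, and we must show that they meet.

Suppose that they do not. Separation in finite dimension gives a nonzero linear combination $p$ of the monomials in $\Phi$ such that $\omega_0(p)\ge\omega_1(p)$ for all admissible $\omega_0,\omega_1$. Each $z\in Z_N$ has positive mass, and the conditional law of $u$ at that $z$ can be varied on its own. Hence, for every $z\in Z_N$,
$$p(\cdot,z)\text{ is bounded below on }S\text{ and bounded above on }S-z. \tag{9}$$
Let $j\in\{1,\dots,2m-1\}$ be the degree of $p$ in $u$, and let $p_j\ne0$ be its homogeneous part of degree $j$ in $u$.

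**Step 2: Factor the leading part.** Fix $u\in S$ and $z\in Z_N$, and let $t\to\infty$. Since $S$ is a cone, $tu\in S$. Both $p(tu,z)$ and $p(tu-z,z)$ equal $t^jp_j(u,z)+O(t^{j-1})$. So (9) forces $p_j(u,z)=0$.

The grid $Z_N$ has more than $N$ points in each coordinate, so this identity extends to all $z\in\mathbb R^m$. The set $S$ contains a relatively open piece of each hyperplane $\{u_a=0\}$. Therefore
$$p_j(u,z)=u_1\cdots u_m\,h(u,z),$$
where $h\ne0$ is homogeneous in $u$ of degree $j-m\le m-1$. In particular, $j\ge m\ge2$.

**Step 3: Derive a sign condition on each face.** By (9), the difference
$$p(tu,z)-p(tu-z,z)=t^{j-1}\langle z,\nabla_up_j(u,z)\rangle+O(t^{j-2})$$
is bounded below. Since $j\ge2$, the inner product is nonnegative.

If $u_a=0$ and the other coordinates are positive, this inner product equals $z_ah(u,z)\prod_{b\ne a}u_b$. By continuity,
$$z_a\,h(u,z)\ge0\qquad\text{whenever }u\ge0,\ u_a=0,\ z\in Z_N. \tag{10}$$

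**Step 4: Count degrees.** Fix $a\ne b$. By (10), $h(u,z)=0$ whenever $u\ge0$, $u_a=u_b=0$ and $z\in Z_N$ satisfies $z_a>0>z_b$. These $z$ again form a product grid with more than $N$ points in each coordinate. So $h$ vanishes identically on $\{u_a=u_b=0\}$.

As this holds for every pair, each monomial of $h$ omits at most one of $u_1,\dots,u_m$. Hence $j-m\ge m-1$, that is, $j=2m-1$. The monomials of this degree in $\Phi$ do not involve $z$, so
$$h=\sum_ac_a\prod_{b\ne a}u_b$$
for some constants $c_a$. Condition (10) now gives $z_ac_a\ge0$ for both signs of $z_a$. Every $c_a$ is therefore zero, which contradicts $h\ne0$. ∎
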